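\documentclass[11pt,reqno]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ph}{\widehat{\Pi}}
\newcommand{\Xih}{\widehat{\Xi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Verification for regular-singular control under mean-variance criterion:\\ A short proof via a frozen mean}
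\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the verification theorem of Liang, Luo and Zhang for equilibrium regular-singular control laws. We apply It\^o's formula once, to $V+\gamma(g-a)^2$, where $(V,g)$ solves the extended HJB system and $a$ is a free constant. The resulting identity yields the interpretation of $g$, the interpretation of $V$ and the equilibrium inequality together. The hypotheses are taken in the form in which the original proof uses them. This makes explicit a boundary equation at full capacity, a martingale property and a domination condition. Two examples show that the statement is false without either of the first two. The third is shown to be unnecessary when the cost rate is bounded below or the data satisfy a standard growth bound.
\end{abstract}

\section{Introduction}

A variance does not obey the tower property, so a plan that is best for a mean-variance (MV) criterion today is in general abandoned tomorrow. There are two classical responses. One may commit to the initial plan, which \citet{LiNg} and \citet{ZhouLi} computed by embedding the problem in a one-parameter family of quadratic problems. Or one may follow \citet{Strotz} and look for a policy that no future self wishes to change. In continuous time, this second notion was formalized by \citet{EL}, applied to the MV criterion by \citet{BC}, and connected with an extended Hamilton--Jacobi--Bellman (HJB) system as in \citet{BKM}.

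For singular controls, \citet{LLY} introduced equilibrium laws given by a waiting region and an action region, and \citet{LL} used them in an MV reinsurance model. \citet{LLZ}, abbreviated LLZ below, then allowed a regular and a singular control to act jointly on a general diffusion. Their framework was carried over to non-exponential discounting by \citet{JLL}. The central result of LLZ is their Theorem 3.1: subject to admissibility and integrability conditions, a classical solution $(V,g)$ of the extended HJB system defines an equilibrium law with value $V$ and expected terminal state $g$.

The proof in LLZ has the same plan as that in \citet{LL}. It expands $g$, $g^2$ and $V$ along the candidate control to identify the mean, the variance and the value. It then restarts the problem at the end of a deviation, splits the variance by conditioning, expands the three functions again along the deviation, and recombines them with an expansion of the squared mean. The present paper makes two contributions.

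First, we replace these six expansions and the restart by one identity (Theorem~\ref{main}). With $\gamma$ denoting risk aversion, we follow the function $V+\gamma(g-a)^2$ along the whole perturbed path. The outcome is a polynomial identity in $a$. Its linear coefficient gives the mean of the terminal state, and substituting this mean for $a$ gives an exact formula for the objective. The candidate control is the deviation of length zero, so it needs no separate calculation. The free parameter is borrowed from the embedding of \citet{LiNg} and \citet{ZhouLi}, and auxiliary functions with a frozen argument are familiar from \citet{BKM}. Our last limit, which uses right-continuity and the growth bound on deviations, is the one that ends the proof in LLZ.

Second, we examine the hypotheses. The original proof uses somewhat more than the printed statement provides; Remark~\ref{compare} lists the differences. Two of them are unavoidable, namely the HJB equation at full capacity and the martingale property of the stochastic integrals (Examples~\ref{ex1} and~\ref{ex2}). Another is the domination of certain products. We remove it when the cost rate is bounded below, and also under the growth bound of Proposition 2.1 in LLZ (Theorem~\ref{first}). The necessary conditions and the reinsurance application in LLZ are not revisited.

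Section~\ref{model} recalls the model. Section~\ref{suff} contains the verification theorem and its complete proof. Section~\ref{hyp}, on which that proof does not depend, discusses the hypotheses.

\section{Model}\label{model}

\subsection{Problem setting}

Let $B$ be a Brownian motion on a filtered probability space $(\Omega,\Fc,\{\Fc_s\},\Pb)$ with the usual conditions. Fix positive constants $T,m,\gamma,\theta,\rho$ and a compact set $U\subset\Rb$, and put
\[
\Qc:=\Rb\times[0,T]\times[0,m],\qquad \Qc_T:=\Rb\times[0,T)\times[0,m].
\]
The coefficients $\mu,\sigma:\Qc\times U\to\Rb$ are continuous. The cost rate $c:\Qc\to\Rb$ is taken Borel and locally bounded, so that the integrals below are defined. We write $\kappa(x,t,y):=\theta\ee^{\rho(T-t)}c(x,t,y)$.

A control pair at $z=(x,t,y)\in\Qc$ consists of a progressively measurable $U$-valued process $\pi$ and an adapted, non-decreasing, c\`adl\`ag process $\xi\le m$ with $\xi_{t-}=y$. The augmented state $Z_s:=(X_s,s,\xi_s)$ evolves by
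\begin{equation}\label{sde}
\dd X_s=\mu(Z_s,\pi_s)\,\dd s+\sigma(Z_s,\pi_s)\,\dd B_s-\dd\xi_s,\qquad X_{t-}=x.
\end{equation}
An intervention moves $Z$ in the direction $v:=(-1,0,1)$. For an interval $I\subset[t,T]$ and a function $f$ on $\Qc$, set
\[
\int_I f\circ\dd\xi:=\int_I f(Z_s)\,\dd\xi^c_s+\sum_{s\in I}\int_0^{\Delta\xi_s}f(Z_{s-}+rv)\,\dd r,
\]
where $\xi^c$ is the continuous part of $\xi$. This integrates $f$ against a positive measure whose mass is the increase of $\xi$ on $I$. The objective to be minimized is
\[
J(z;\pi,\xi):=\Eb[X_T+C_T]+\gamma\Var(X_T),\qquad C_s:=\int_{[t,s]}\kappa\circ\dd\xi .
\]
At time $T$, a jump of size $r$ brings the net gain
\[
q(x,y,r):=r-\int_0^r\kappa(x-r',T,y+r')\,\dd r'.
\]
Let $r^*(x,y)$ be the largest maximizer of $q(x,y,\cdot)$ on $[0,m-y]$.

Define $\Ac^u\varphi:=\varphi_t+\mu(\cdot,u)\varphi_x+\frac12\sigma^2(\cdot,u)\varphi_{xx}$ and $D\varphi:=\varphi_y-\varphi_x$. For $\varphi\in C^{2,1,1}(\Qc_T)$ and $t\le s<T$, It\^o's formula reads
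\begin{equation}\label{ito}
\varphi(Z_s)=\varphi(Z_t)+\int_t^s\Ac^{\pi_r}\varphi(Z_r)\,\dd r+\int_{(t,s]}D\varphi\circ\dd\xi+N^\varphi_s,
\end{equation}
where $N^\varphi_s:=\int_t^s\sigma(Z_r,\pi_r)\varphi_x(Z_r)\,\dd B_r$. See \citet[Chapter II, Section 7]{Protter}; as usual, one derivative suffices in the finite-variation variables. Each jump of $\varphi(Z)$ has been written as the integral of $D\varphi$ along its segment.

\subsection{Admissible Pairs and Admissible Laws}

\begin{definition}[Admissible pair]\label{pair}
A control pair is admissible if \eqref{sde} has a unique strong solution, each $\Delta\xi_s$ is $\Fc_{s-}$-measurable, and
\begin{equation}\label{adm}
\Eb X_T^2<+\infty,\qquad \Eb C_T<+\infty .
\end{equation}
An admissible pair $(u,\eta)$ is a perturbation if, for some constant $M$ and all small $h>0$,
\begin{equation}\label{lip}
\eta_{(t+h)-}-\eta_t\le Mh\quad\text{a.s.}
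\end{equation}
In particular, a perturbation may begin with a jump.
\end{definition}

\begin{definition}[Admissible law]\label{law}
A control law $(\Pi,\Xi)$ consists of a Borel map $\Pi:\Qc_T\to U$ and a partition $\Xi=(W,P)$ of $\Qc_T$ into a waiting region and an action region. It is admissible if, for every $z\in\Qc$, equation \eqref{sde} together with
\begin{equation}\label{sk}
\pi_s=\Pi(Z_s),\ \ Z_s\in\overline W\quad(t<s<T),\qquad
\int_{[t,T)}\mathbf 1_W\circ\dd\xi=0,\qquad
\Delta\xi_T=r^*(X_{T-},\xi_{T-})
\end{equation}
has a unique strong solution, which satisfies \eqref{adm} and has $\Fc_{s-}$-measurable jumps $\Delta\xi_s$. The resulting $(\pi,\xi)$ is the pair generated at $z$. Closures are taken in $\Qc_T$.
\end{definition}

\begin{remark}
Two conventions from Step 1 of the proof in LLZ are written out in \eqref{sk}. Jumps before $T$ travel through the action region, as is also required in Definition 2.1 of \citet{JLL}. The jump at $T$ is the largest optimal one, in accordance with Assumption 2.1 of LLZ.
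\end{remark}

\subsection{Equilibrium Framework}

Fix an admissible law, a point $z\in\Qc_T$ and a perturbation $(u,\eta)$ at $z$. For small $h\ge0$, the pair $(\pi^h,\xi^h)$ equals $(u,\eta)$ on $[t,t+h)$ and is generated by the law from $Z_{(t+h)-}$ afterwards. It is understood to satisfy \eqref{adm}, so that its objective is defined. Thus $(\pi^0,\xi^0)$ is the pair generated at $z$, and we keep this notation when $t=T$.

\begin{definition}[Equilibrium law]\label{equ}
An admissible law is an equilibrium if
\begin{equation}\label{goal}
\liminf_{h\downarrow0}\frac{J(z;\pi^h,\xi^h)-J(z;\pi^0,\xi^0)}{h}\ge0
\end{equation}
for every $z\in\Qc_T$ and every perturbation at $z$, and if for $t=T$ the pair $(\pi^0,\xi^0)$ minimizes $J(z;\cdot)$ among admissible pairs. Its value function is $z\mapsto J(z;\pi^0,\xi^0)$.
\end{definition}

\section{Sufficient Conditions}\label{suff}

This section states and proves the verification theorem. For candidate functions $V$ and $g$, write
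\[
H^u:=\Ac^uV+\gamma\sigma^2(\cdot,u)g_x^2,\qquad G:=\kappa+DV .
\]
Along a perturbation $(u,\eta)$, let $\Gamma_h:=\{Z_{s-}+rv:\ t<s<t+h,\ 0\le r\le\Delta\eta_s\}$ be the path with its jumps filled in, and put
\[
S_h(f):=\sup_{t<s<t+h}\big|(f\Ac^{u_s}g)(Z_s)\big|+\sup_{\Gamma_h}|f\,Dg| .
\]

\begin{theorem}[Verification theorem; LLZ, Theorem 3.1]\label{main}
Given $V$ and $g$, let $\Ph(z)$ minimize $u\mapsto H^u(z)$ over $U$, and define $\Xih=(W,P)$ by
\[
W:=\{G>0\ \text{or}\ y=m\},\qquad P:=\{G=0,\ y<m\}.
\]
Suppose that:
\begin{enumerate}
\item[(1)] $V,g\in C^{2,1,1}(\Qc_T)\cap C(\Qc)$.
\item[(2)] $V$ and $g$ solve the extended HJB system
\begin{gather}
\min\Big\{\min_{u\in U}H^u,\ G\Big\}=0\ \text{ on }\Qc_T,\qquad \min_{u\in U}H^u=0\ \text{ on }\Qc_T\cap\{y=m\},\label{hjbV}\\
\Ac^{\Ph}g=0\ \text{ on }\overline W,\qquad Dg=0\ \text{ on }P,\label{hjbg}\\
V(x,T,y)=x-q\big(x,y,r^*(x,y)\big),\qquad g(x,T,y)=x-r^*(x,y).\label{hjbT}
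\end{gather}
\item[(3)] The law $(\Ph,\Xih)$ is admissible.
\item[(4)] For every $z\in\Qc_T$:
\begin{enumerate}
\item[(a)] $N^V$, $N^g$ and $N^{g^2}$ are martingales on $[t,T]$ along $(\pi^0,\xi^0)$ and, for each perturbation and all small $h$, along $(\pi^h,\xi^h)$;
\item[(b)] $\Eb S_h(1)<\infty$ for each perturbation and all small $h$;
\item[(c)] $\Eb S_h(g)<\infty$ for each perturbation and all small $h$.
\end{enumerate}
\end{enumerate}
Then $(\Ph,\Xih)$ is an equilibrium law with value function $V$, and $g(z)=\Eb X_T$ along the pair generated at $z$.
\end{theorem}

\begin{proof}
If $t=T$, every admissible pair has $X_T+C_T=x-q(x,y,\Delta\xi_T)\ge V(z)$, hence $J\ge V(z)$. The generated pair gives equality and has $X_T=g(z)$. Now let $t<T$, and work along $(\pi^h,\xi^h)$ with $0\le h\le h_0$, where $h_0<T-t$ is small enough for \eqref{lip} and Condition (4).

\medskip\noindent
\textbf{Step 1. We derive one identity with a free parameter.}

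For $a\in\Rb$ let $F_a:=V+\gamma(g-a)^2$. By the chain rule,
\begin{equation}\label{chain}
\Ac^uF_a=H^u+2\gamma(g-a)\Ac^ug,\qquad \kappa+DF_a=G+2\gamma(g-a)Dg .
\end{equation}
The function $\min_uH^u$ is continuous, as $U$ is compact, and it vanishes on $W$ by \eqref{hjbV}. Together with \eqref{hjbg}, this shows that $\Ac^{\Ph}F_a=0$ on $\overline W$ and $\kappa+DF_a=0$ on $P$. By \eqref{sk}, the finite-variation terms in It\^o's formula for $F_a(Z)+C$ therefore vanish on $[t+h,T)$. At the two ends of the path, the definition of $G$ and \eqref{hjbT} give
\[
V(Z_t)+C_t=V(z)+\int_{\{t\}}G\circ\dd\xi^h,\qquad
F_a(Z_{T-})+C_{T-}=X_T+\gamma(X_T-a)^2+C_T .
\]
Applying \eqref{ito} to $F_a$ and letting $s\uparrow T$, we thus obtain
\begin{equation}\label{key}
X_T+\gamma(X_T-a)^2+C_T=V(z)+R_h+\gamma\big(g(Z_t)-a\big)^2+2\gamma I_h(g-a)+N^{F_a}_T .
\end{equation}
Here $N^{F_a}=N^V+\gamma N^{g^2}-2\gamma aN^g$ is a martingale, and
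\[
R_h:=\int_t^{t+h}H^{u_s}(Z_s)\,\dd s+\int_{[t,t+h)}G\circ\dd\eta,\qquad
I_h(f):=\int_t^{t+h}(f\Ac^{u_s}g)(Z_s)\,\dd s+\int_{(t,t+h)}f\,Dg\circ\dd\eta .
\]
By \eqref{hjbV} and \eqref{lip},
\begin{equation}\label{bound}
R_h\ge0,\qquad |I_h(f)|\le(1+M)\,h\,S_h(f).
\end{equation}

\medskip\noindent
\textbf{Step 2. We read off the mean and the objective.}

Both sides of \eqref{key} are polynomials in $a$. Equating their linear coefficients gives
\begin{equation}\label{mean}
X_T=g(Z_t)+I_h(1)+N^g_T,\qquad\text{so}\qquad a_h:=\Eb X_T=\Eb g(Z_t)+\Eb I_h(1).
\end{equation}
Every term of \eqref{key} other than $C_T$ and $R_h$ is integrable, by \eqref{adm}, Condition (4) and the boundedness of $Z_t$. So are these two, because $R_h\ge0$ and $\Eb C_T<+\infty$. Choosing $a=a_h$ and taking expectations yields the exact formula
\begin{equation}\label{exact}
J(z;\pi^h,\xi^h)=V(z)+\Eb R_h+\gamma\,\Eb\big(g(Z_t)-a_h\big)^2+2\gamma\,\Eb I_h(g-a_h).
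\end{equation}
For $h=0$ we have $R_0=I_0=0$. Also $g(Z_t)=g(z)$, since the initial jump then runs through $P$. Hence \eqref{mean} and \eqref{exact} become $\Eb X_T=g(z)$ and $J(z;\pi^0,\xi^0)=V(z)$.

\medskip\noindent
\textbf{Step 3. We let $h$ tend to zero.}

By \eqref{exact} and \eqref{bound},
\begin{equation}\label{last}
\frac{J(z;\pi^h,\xi^h)-V(z)}{h}\ \ge\ \frac{\gamma}{h}\Var g(Z_t)-2\gamma(1+M)\,\Eb S_h(g-a_h).
\end{equation}
By \eqref{mean}, $a_h=\Eb g(Z_t)+O(h)$, so $S_h(g-a_h)$ has the integrable majorant $S_{h_0}(g)+S_{h_0}(1)\sup_h|a_h|$. If $g(Z_t)$ is not a.s.\ constant, the right side of \eqref{last} tends to $+\infty$. Otherwise $a_h\to g(Z_t)$, and $\Gamma_h$ shrinks to $Z_t$ by right-continuity. Then
\[
S_h(g-a_h)\le S_{h_0}(1)\sup_{\Gamma_h}|g-a_h|\longrightarrow0\quad\text{a.s.},
\]
and dominated convergence gives \eqref{goal}.
\end{proof}

\begin{remark}[Comparison with the printed statement]\label{compare}
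The conclusions, the smoothness assumption and the class of perturbations are those of LLZ. The remaining hypotheses differ from the printed ones as follows.
\begin{enumerate}
\item[(i)] The factor $\gamma$ is missing from their definition (3.2) of $\Ph$. It is present in their HJB equation and in their proof, and we have restored it.
\item[(ii)] The second equation in \eqref{hjbV} is not printed, but their Step 2 uses $H^{\Ph}=0$ on all of $W$. It follows from the first equation wherever $G>0$. Example~\ref{ex1} shows that it cannot be omitted.
\item[(iii)] Their condition (3.10) asks, along perturbed pairs, that
\begin{equation}\label{printed}
\Eb\int_t^T\varphi_x^2(Z_s)\,\dd s<\infty\quad(\varphi=V,g,g^2),\qquad
\Eb\sup_{t\le s<t+h}|\phi(Z_s)|<\infty\quad(\phi=\Ac^ug,Dg,g).
\end{equation}
The first part is used there to assert (4a), for the generated pair as well. For general $\sigma$ it is not enough, by Example~\ref{ex2}. It does imply (4a), along the pairs for which it is imposed, once $\varphi_x$ is replaced by $\sigma\varphi_x$ as in \citet{JLL}.
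\item[(iv)] The second part of \eqref{printed} is applied there inside jumps too, which is (4b). It is also invoked for dominated convergence of the products of $g-g(Z_t)$ with $\Ac^ug$ and $Dg$. The majorant needed for this is (4c), which first moments of the factors do not by themselves supply. Theorem~\ref{first} closes this gap in two general cases.
\end{enumerate}
\end{remark}

\section{Discussion of the Hypotheses}\label{hyp}

\subsection{Removing the Product Condition}

Condition (4c) only serves to control paths that travel far during a short deviation. Such paths are rare, and a lower bound on their cost is enough to discard them.

\begin{theorem}\label{first}
Suppose that $c$ is bounded below, or that for some constant $K$
\begin{equation}\label{growth}
\mu^2+\sigma^2+|c|\le K(1+x^2)\quad\text{on }\Qc\times U.
\end{equation}
Then Theorem~\ref{main} holds without (4c). Under \eqref{growth}, moreover, (4a) follows from the first part of \eqref{printed}, imposed along the pairs named in (4a).
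\end{theorem}

\begin{proof}
Since $0\le\xi\le m$, the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities show that under \eqref{growth} every moment of $\sup_s|X_s|$ is bounded uniformly over the controls at $z$. In that case
\[
\Eb\langle N^\varphi\rangle_T^{1/2}\le\Big(\Eb\sup_s\sigma^2(Z_s,\pi_s)\Big)^{1/2}\Big(\Eb\int_t^T\varphi_x^2(Z_s)\,\dd s\Big)^{1/2},
\]
which proves the last assertion. Under either hypothesis, the variable $L_h:=\max\{-C_T,0\}$, computed along $(\pi^h,\xi^h)$, is bounded in $L^2$ uniformly in $h$. Condition (4c) was not used for $t=T$, for $h=0$, in Step 1 or in \eqref{mean}. It remains to prove \eqref{goal}.

\medskip\noindent
\textbf{Step 1. We stop the paths that leave a compact set.}

Along $(u,\eta)$, the process $X+\eta-x-y$ is continuous and starts at zero. Let $\tau$ be its exit time from $(-1,1)$, and let $E_h:=\{\tau<t+h\}$. Up to time $\tau\wedge(t+h_0)$, the filled-in path stays in
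\[
\Kc:=[x-1-m,\,x+1+m]\times[t,t+h_0]\times[0,m],
\]
where $\mu,\sigma,\kappa,V,g$ are bounded. The BDG inequality for sixth moments gives $\Pb(E_h)=O(h^3)$.

Let $\zeta$ be the stopping time equal to $\tau$ on $E_h$ and to $T$ elsewhere. Put
\[
Y:=X_T+\gamma(X_T-a_h)^2+C_T,\qquad
Y':=Y\mathbf 1_{E_h^c}+\big(F_{a_h}(Z_\tau)+C_\tau\big)\mathbf 1_{E_h}.
\]
Stopping the derivation of \eqref{key} at $\zeta$ gives
\[
Y'\ge V(z)+\gamma\big(g(Z_t)-a_h\big)^2+2\gamma I'_h(g-a_h)+N^{F_{a_h}}_\zeta,
\]
where $I'_h$ is $I_h$ restricted to times $s\le\tau$. We have
\[
|I'_h(g-a_h)|\le(1+M)\,h\,S_{h_0}(1)\sup_{\Gamma_h\cap\Kc}|g-a_h|,
\]
and the last supremum is bounded by a constant. Optional sampling and the argument following \eqref{last}, which now needs only (4b), show that $\Eb Y'\ge V(z)-o(h)$.

\medskip\noindent
\textbf{Step 2. We bound the effect of stopping.}

By \eqref{mean} and \eqref{ito}, on $E_h$ we have
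\[
X_T=g(Z_\tau)+(I_h-I'_h)(1)+\big(N^g_T-N^g_\zeta\big).
\]
The last bracket has mean zero and vanishes off $E_h$. Also $Y\ge X_T-L_h$, while $Y'$ and $g(Z_\tau)$ are bounded on $E_h$ uniformly in $h$. Hence, for some constant $K'$,
\[
\Eb[Y-Y']\ge-K'\,\Pb(E_h)-(1+M)\,h\,\Eb\big[S_{h_0}(1)\mathbf 1_{E_h}\big]-\|L_h\|_{L^2}\,\Pb(E_h)^{1/2}.
\]
Each term on the right is $o(h)$. As $J(z;\pi^h,\xi^h)=\Eb Y$, this proves \eqref{goal}.
\end{proof}

\begin{remark}
We do not know whether (4c) can be dropped when $c$ is unbounded below and \eqref{growth} also fails. By Remark~\ref{compare}(iv), the original argument does not settle that case either.
\end{remark}

\subsection{Two Counterexamples}

In both examples $U$ is a singleton, and $c$ is chosen to make $\kappa$ a positive constant.

\begin{example}[The equation at $y=m$ is needed]\label{ex1}
Take $\mu=\sigma=0$, $\kappa=1$ and
\[
V=x-(T-t),\qquad g=x+y-m .
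\]
Then $H^u=1$, $G=0$, $\Ac^ug=Dg=0$, $q=0$ and $r^*=m-y$. The waiting region is $\{y=m\}$, so the law spends all remaining capacity at once. Condition \eqref{printed} holds, and so does every hypothesis of Theorem~\ref{main} except the second equation in \eqref{hjbV}. Yet $J(z;\pi^0,\xi^0)=x\ne V(z)$ for $t<T$.
\end{example}

\begin{example}[Condition \eqref{printed} cannot replace (4a)]\label{ex2}
By \citet{Tych}, there is a smooth function $w\not\equiv0$ on $\Rb\times[0,T]$ with $w_t+\frac12w_{bb}=0$ and $w(\cdot,T)=0$. Let
\[
\Phi(b,t):=\int_0^b\sqrt{1+w_b^2(r,t)}\,\dd r .
\]
Since $\Phi_b\ge1$, the equation $\Phi(b,t)=x+y$ defines a smooth function $b=b(x,t,y)$, and $b=x+y$ at $t=T$. Take
\[
\sigma=\Phi_b,\qquad\mu=\Phi_t+\tfrac12\Phi_{bb},\qquad\kappa=2,\qquad g=b-y,\qquad V=g+\gamma(T-t)+w(b,t).
\]
Under every control, $b(Z_s)=b(z)+B_s-B_t$. In the coordinates $(b,t,y)$ we have $\Ac^u=\partial_t+\frac12\partial_{bb}$, $\sigma\partial_x=\partial_b$ and $D=\partial_y$. Therefore $H^u=\Ac^ug=0$, $G=1$, $Dg=-1$ and $r^*=0$. The law never intervenes, and Conditions (1)--(3), (4b) and (4c) hold. So does \eqref{printed}, along every pair, because $|g_x|\le1$, $|V_x|\le2$ and $g(Z_s)=b(z)+B_s-B_t-\xi_s$. However,
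\[
J(z;\pi^0,\xi^0)=g(z)+\gamma(T-t)=V(z)-w(b(z),t),
\]
so $V$ is not the value function of the law.
\end{example}

\end{document}
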